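# Adaptive Shadow Tomography Against Adversaries: A Tight Cube-Root Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust shadow tomography, one estimates $M$ known observables of an arbitrary $d$-dimensional state from single-copy measurements, while an adversary rewrites a $\gamma$-fraction of the outcomes. Aliakbarpour et al. bounded the error of non-adaptive algorithms in this model. We determine, up to universal constants, how much adaptive measurements can improve on every non-adaptive algorithm.

Let $K=\min\{M,d\}$ and $0<\gamma\le 1/2$, and allow unlimited copies. Over all lists of observables, the largest ratio between the optimal non-adaptive and adaptive errors is
$$\Theta\big(1+\min\{\sqrt{\gamma K},\,1/\gamma\}\big).$$
It peaks at $\Theta(K^{1/3})$. The extremal observables are random signed matchings, for which two rounds of measurements suffice. We also characterize the optimal adaptive error of every list of observables up to a constant factor. An algorithm, not necessarily time-efficient, attains it with probability $1-\delta$ using $O(\gamma^{-2}\log(2M/\delta))$ copies.

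## 1 Introduction

Shadow tomography asks for the expectation values of many observables on an unknown quantum state [Aar20, HKP20]. With reliable outcomes, enough copies give any desired accuracy. With corrupted outcomes there is an error floor, and its height depends on which measurements are made.

Aliakbarpour, Braverman, Chia, Lin, Liu, Oufkir and Shen [ABC+25] studied this floor for measurements fixed in advance. Their truncated classical shadows achieve error $O(\gamma\log(1/\gamma)\max_i\|O_i\|_{\rm HS})$ from $O(\gamma^{-2}\log(M/\delta))$ copies. They also found observables that force error $\tilde\Omega(\gamma\sqrt{\min\{M,d\}})$, until that bound reaches a constant.

An experimenter may instead choose later measurements after seeing earlier outcomes. The value of this is unclear, because the adversary also corrupts the data that guide the choice. We show that the gain can be exponential in the number of qubits, and we find its largest possible order for every $M$, $d$ and $\gamma\le1/2$.

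### 1.1 Adversarial corruption model for adaptive measurements

Fix $\gamma\in(0,1/2]$ and a list $\mathcal O=(O_1,\dots,O_M)$ of $d\times d$ Hermitian matrices with $\|O_i\|_{\rm op}\le1$. Both are known to the algorithm. It uses a fixed number $n$ of copies of an arbitrary state $\rho$, in rounds of the following form.

1. Based on its random seed and the outcomes reported so far, the algorithm chooses a POVM for each copy in a fresh batch.
2. The adversary sees the true outcomes of the batch and may change some of them. It knows $\rho$, the algorithm, the seed and the past.
3. The resulting outcomes are reported to the algorithm.

At most $\gamma n$ outcomes may be changed in total, distributed over the rounds in any way. One-round algorithms are called *non-adaptive*. They form the model of [ABC+25].

An algorithm has *error at most $\varepsilon$* if, for every state and adversary, with probability at least $2/3$ it estimates all $\operatorname{Tr}[O_i\rho]$ within $\varepsilon$. Let $\varepsilon_{\rm ad}(\mathcal O,\gamma)$ be the infimum of the error over all algorithms and all $n$. Let $\varepsilon_{\rm na}(\mathcal O,\gamma)$ be the infimum over non-adaptive algorithms. All implicit constants are universal, and we do not optimize them.

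### 1.2 Results

Our main result gives the largest possible gain from adaptivity.

**Theorem 1.** Let $M\ge1$, $d\ge2$, $0<\gamma\le1/2$ and $K=\min\{M,d\}$. Then
$$\sup_{\mathcal O}\frac{\varepsilon_{\rm na}(\mathcal O,\gamma)}{\varepsilon_{\rm ad}(\mathcal O,\gamma)}=\Theta\Big(1+\min\Big\{\sqrt{\gamma K},\frac1\gamma\Big\}\Big),$$
where the supremum is over lists of $M$ observables in dimension $d$, not all multiples of the identity.

Thus adaptivity gains only a constant factor when $\gamma\le1/K$. The largest gain, $\Theta(K^{1/3})$, occurs at $\gamma\asymp K^{-1/3}$. The lower bound comes from an example for which we determine both error curves.

**Theorem 2.** For all integers $m,L$ with $1\le L\le m/100$, there is a list of $m$ observables in dimension $2m$, with $\|O_i\|_{\rm HS}\le\sqrt{2L}$, such that for every $\gamma\in(0,1/2]$,
$$\varepsilon_{\rm na}=\Theta\big(\min\{\gamma\sqrt L,\ 1\}\big),\qquad \varepsilon_{\rm ad}=\Theta\big(\min\{\gamma\sqrt L,\ \gamma+L/m\}\big).$$
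Two rounds and $O((m+\log(1/\delta))/\gamma^2)$ copies give error $O(\gamma+L/m)$ with probability $1-\delta$.

For $\gamma\sqrt L\le1$, the Hilbert–Schmidt bound of [ABC+25] is therefore optimal on this list among non-adaptive algorithms, up to its logarithm. If also $L\le\gamma m$, a second round removes the Hilbert–Schmidt factor entirely.

The contrast is larger if we fix the accuracy. Take a small constant $\varepsilon$, a large $m$, and $L$ a small constant multiple of $\varepsilon m$. To reach error $\varepsilon$, non-adaptive algorithms need $\gamma=O(d^{-1/2})$, while two rounds tolerate a constant $\gamma$.

The upper bound in Theorem 1 uses a geometric quantity $w^*(\mathcal O,\gamma)$, the *sandwich width* of Definition 6. It determines the adaptive error of every instance.

**Theorem 3.** For every $\mathcal O$ and $\gamma\in(0,1/2]$, we have $w^*/8\le\varepsilon_{\rm ad}\le403\,w^*$. Error $O(\varepsilon_{\rm ad})$ is achievable with probability $1-\delta$ using $O(\log(2M/\delta))$ rounds and $O(\gamma^{-2}\log(2M/\delta))$ copies.

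This is the copy complexity of [ABC+25]. We make no claim about the running time or circuit size of this algorithm.

### 1.3 Related works

**Learning with corrupted outcomes.** The model was introduced in [ABCL25] for tomography and testing, following classical work on manipulation attacks [ASZ21]. The lower bounds of [ABCL25, ABC+25] are stated for non-adaptive measurements. Lemma 5 runs their coupling attack online.

**Adaptivity without corruption.** Adaptivity can save copies in testing [FFGO23] and in two-copy Pauli shadow tomography [CGZ24]. The closest separation is that of Goldar et al. [GQZ+26]. They obtain an exponential single-copy advantage for a promised family of states, in which a marker identifies the relevant observable. We compare errors with unlimited copies, make no promise on the state, and match the separation with an upper bound for all observables. Instance-dependent copy complexities are known for Pauli observables [CGY24], and for general observables at high precision [CGZ26].

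**Classical estimation.** The sandwich width is dual to a modulus of continuity. It is related to the decision-estimation coefficient [FKQR21], which Chen and Rakhlin extended to contaminated observations [CR25]. Obtaining sandwiches by duality is familiar from pseudorandomness [Baz09]. For recovery from linear measurements, adaptivity is known to help on non-symmetric convex sets [KNU24].

**Random graphs.** We use the light and heavy couples of Kahn and Szemerédi [FKS89, FO05], and the deletion method [JR04]. Our recursive decomposition is modeled on that of Le, Levina and Vershynin [LLV17], but it must control every color class for every weighting of the vertices.

## 2 Technical overview

### 2.1 Failure of the natural construction

One might try observables $|a\rangle\langle a|\otimes P_a$, hoping that the first round finds $a$ and the second measures $P_a$. This gives no separation, since a single POVM reads $a$ and then measures $P_a$ on the same copy. We need a marker whose measurement destroys the signal. We also need the second round to work for states that single out no observable.

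### 2.2 Our example

View the basis vectors as vertices of a graph with colored edges. Observable $O_i$ is the signed adjacency matrix of the edges of color $i$, which form a matching. The marker is the diagonal $p$ of $\rho$, and the signal lies off the diagonal. Random signs make every fixed measurement insensitive to some $O_i$.

Positivity gives $2|\rho_{uv}|\le p_u+p_v$, so once $p$ is known, edges of small total weight can be ignored. We show that for *every* $p$, ignoring weight $O(L/m)$ per color leaves only constantly many star forests and constantly many further edges per color. These can be measured with bounded estimators.

### 2.3 Why no example does better

Suppose an adaptive algorithm has error $O(\gamma)$. By duality, each observable splits as $O_i=A_i+E_i$, where one POVM estimates all $A_i$ with bounded estimators and $0\preceq E_i\preceq O(1)\mathbb I$. We can arrange either $\operatorname{Tr}E_i=O(\gamma d)$ for all $i$, or $\sum_iE_i\preceq O(\gamma M)\mathbb I$. The remainders can then be measured non-adaptively, at a cost of $\sqrt{\gamma d}$ or $\sqrt{\gamma M}$ respectively.

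## 3 Preliminaries

### 3.1 Measurements and bounded estimators

Every POVM can be written as $\mathrm d\mathcal M(x)=\varrho_x\,\mathrm d\nu(x)$, where the $\varrho_x$ are states and $\nu$ has total mass $d$. The set $Z_{\mathcal M}=\{\int f\,\mathrm d\mathcal M:|f|\le1\}$ is compact and convex. For Hermitian $\Delta$, put
$$\|\Delta\|_{\mathcal M}=\int|\operatorname{Tr}[\Delta\varrho_x]|\,\mathrm d\nu(x)=\max_{A\in Z_{\mathcal M}}\operatorname{Tr}[A\Delta].$$
The outcome distributions of $\rho$ and $\sigma$ have total variation distance $\frac12\|\rho-\sigma\|_{\mathcal M}$.

We say that $\mathcal M$ *reads $A$ with range $b$* if $A=\int f\,\mathrm d\mathcal M$ for some $f$ with values in an interval of length $b$. The mean of $f$ over $k$ outcomes then estimates $\operatorname{Tr}[A\rho]$, with two guarantees.

- On true outcomes, it deviates by more than $\gamma b$ with probability at most $2e^{-2k\gamma^2}$, by Hoeffding's inequality.
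- Changing $j$ outcomes moves it by at most $bj/k$.

### 3.2 Two joint measurements

Part (a) below is dual to a known distinguishability bound [AE07, MWW09]. Part (b) is a form of the square-root noise bound for joint measurability (see [BN18]). We include the short proofs.

**Lemma 4.**

(a) The uniform POVM $\{d\,|v\rangle\langle v|\,\mathrm dv\}$ reads every Hermitian $E$ with range $6\|E\|_{\rm HS}$.

(b) If Hermitian $E_1,\dots,E_M$ satisfy $\sum_iE_i^2\preceq s^2\mathbb I$ with $s>0$, one POVM reads all of them with range $2s$.

*Proof.* (a) Let $\Delta$ be traceless with $\|\Delta\|_{\rm HS}=1$. For Haar-random $v$, set $X=d\langle v|\Delta|v\rangle$. The Haar moment formula gives
$$\mathbb EX^2=\frac d{d+1},\qquad \mathbb EX^4=\frac{d^3(3+6\operatorname{Tr}\Delta^4)}{(d+1)(d+2)(d+3)}\le9\Big(\frac d{d+1}\Big)^3.$$
By Hölder's inequality, $\|\Delta\|_{\mathcal M}=\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge1/3$.

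Suppose $E$ lay outside the closed convex set $3\|E\|_{\rm HS}Z_{\mathcal M}+\mathbb R\mathbb I$. A separating $\Delta$ would be traceless and would satisfy $\operatorname{Tr}[E\Delta]>\|E\|_{\rm HS}\|\Delta\|_{\rm HS}$, contradicting Cauchy–Schwarz.

(b) For $z\in\{\pm1\}^M$, let $N_z=2^{-M-1}(\mathbb I+\sum_iz_iE_i/s)^2$. Then $\sum_zN_z\preceq\mathbb I$ and $\sum_z sz_iN_z=E_i$. Complete the POVM with one more outcome, on which all estimators are zero. ∎

## 4 Lower bound

### 4.1 Lower bound for general observables

**Lemma 5.** Suppose an algorithm has error at most $\varepsilon$. For every state $\rho$ there is a POVM $\mathcal M_\rho$ such that, for all states $\sigma$ and all $i$,
$$|\operatorname{Tr}[O_i(\sigma-\rho)]|\le2\varepsilon+\frac{4\varepsilon}\gamma\|\sigma-\rho\|_{\mathcal M_\rho}.\tag{1}$$
If the algorithm is non-adaptive, $\mathcal M_\rho$ can be chosen independently of $\rho$.

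*Proof.* Let $h_t$ consist of the seed and the outcomes reported in rounds before that of copy $t$. It determines the POVM applied to copy $t$. To perform $\mathcal M_\rho$, draw $t\in[n]$ uniformly and draw $h_t$ from its law in an uncorrupted run on $\rho$. Then apply the corresponding POVM, and output its outcome together with $(t,h_t)$. In the non-adaptive case $h_t$ is just the seed, so $\rho$ plays no role.

First suppose $\|\sigma-\rho\|_{\mathcal M_\rho}\le\gamma/2$, and let the true state be $\sigma$. Consider an adversary without a budget, which uses a maximal coupling to turn each outcome into an outcome of the same POVM on $\rho$. By induction, the reported transcript has the law of an uncorrupted run on $\rho$. The expected number of changes is therefore $\frac n2\|\sigma-\rho\|_{\mathcal M_\rho}\le\gamma n/4$.

A legal adversary follows this strategy until its budget runs out. By Markov's inequality, the two runs coincide with probability at least $3/4$. The first run is $\varepsilon$-accurate for $\rho$ with probability at least $2/3$, and the second is $\varepsilon$-accurate for $\sigma$ with probability at least $2/3$. These three events intersect, so $|\operatorname{Tr}[O_i(\sigma-\rho)]|\le2\varepsilon$.

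For any other $\sigma$, apply this conclusion to $\rho+\lambda(\sigma-\rho)$ with $\lambda=\gamma/(2\|\sigma-\rho\|_{\mathcal M_\rho})<1$. ∎

**Definition 6.** A *sandwich of range $b$* consists of operators $A_i^-\preceq O_i\preceq A_i^+$, for $i\in[M]$, and one POVM that reads all $A_i^\pm$ with range $b$. Its *gaps* are $\Gamma_i=A_i^+-A_i^-$.

The *sandwich width* $w^*(\mathcal O,\gamma)$ is the infimum of all $w>0$ such that every state $\rho$ has a sandwich of range $w/\gamma$ with $\max_i\operatorname{Tr}[\rho\Gamma_i]\le w$.

**Lemma 7.** $w^*\le8\varepsilon_{\rm ad}$.

*Proof.* Fix $\varepsilon>\varepsilon_{\rm ad}$ and $\rho$, and let $Z=(4\varepsilon/\gamma)Z_{\mathcal M_\rho}$. By (1),
$$\max_\sigma\min_{A\in Z}\operatorname{Tr}[(O_i-A)(\sigma-\rho)]\le2\varepsilon.$$
By the minimax theorem, a single $A\in Z$ works for all $\sigma$. Hence
$$A_i^+:=A+\big(\operatorname{Tr}[(O_i-A)\rho]+2\varepsilon\big)\mathbb I\succeq O_i.$$
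The POVM $\mathcal M_\rho$ reads $A_i^+$ with range $8\varepsilon/\gamma$, and $\operatorname{Tr}[\rho(A_i^+-O_i)]=2\varepsilon$. The same argument for $-O_i$ gives $A_i^-$, and then $\operatorname{Tr}[\rho\Gamma_i]=4\varepsilon$. ∎

### 4.2 Lower bound for signed matchings

Index the basis of $\mathbb C^{2m}$ by $m$ left and $m$ right vertices. For each *color* $i\in[m]$, let $G_i$ be a matching between the two sides. Edges of different colors count as distinct, even if they have the same endpoints. Given signs $\xi_{iuv}\in\{\pm1\}$, define
$$O_i=\sum_{uv\in G_i}\xi_{iuv}\big(|u\rangle\langle v|+|v\rangle\langle u|\big).$$
Then $O_i$ is traceless, and $O_i^2$ is a projector of rank $2|G_i|$.

**Proposition 8.** For $1\le L\le m/100$, there are matchings with at most $L$ edges each, and signs, with the following properties.

(a) At least $m/2$ colors are *full*, meaning $|G_i|\ge L/2$.

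(b) Every state $\rho$ satisfies $\sum_i|\operatorname{Tr}[O_i\rho]|\le C_0\sqrt L$, for a universal constant $C_0$.

(c) Let $p\ge0$ be any vertex weights with total at most $1$, and give edge $uv$ the weight $p_u+p_v$. One can assign to some edges an *owner*, either the edge's color or one of its endpoints, so that:

- each color and each vertex owns at most $144$ edges;
- in each color, the unowned edges have total weight at most $48L/m$.

We prove the proposition in Section 4.3.

*Proof of the lower bounds in Theorem 2.* Integrating (b) over the states $\varrho_x$ of any POVM $\mathcal M$ gives $\sum_i\|O_i\|_{\mathcal M}\le2mC_0\sqrt L$. By (a), some full color $i$ satisfies
$$\|O_i\|_{\mathcal M}\le4C_0\sqrt L.\tag{2}$$

For a non-adaptive algorithm, the POVM in Lemma 5 does not depend on the state. We may therefore choose $i$ by (2) first, and then take
$$\sigma=\frac{O_i^2+O_i}{2|G_i|},\qquad\rho=\frac{O_i^2-O_i}{2|G_i|}.$$
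Inequality (1) gives $2\le2\varepsilon+32C_0\varepsilon/(\gamma\sqrt L)$. Thus $\varepsilon=\Omega(\min\{\gamma\sqrt L,1\})$.

For an adaptive algorithm, any such pair of states and the bound $\|\sigma-\rho\|_{\mathcal M_\rho}\le2$ give $\varepsilon\ge\gamma/5$. Next take $\rho=\mathbb I/(2m)$, choose $i$ by (2) for $\mathcal M_\rho$, and let $\sigma=(\mathbb I+O_i)/(2m)$. Then (1) gives
$$\frac L{2m}\le2\varepsilon+\frac{8C_0\varepsilon\sqrt L}{\gamma m}.$$
Together these yield $\varepsilon=\Omega(\gamma+\min\{\gamma\sqrt L,L/m\})$, which implies the stated bound. ∎

### 4.3 Proof of Proposition 8

For each color, draw $L$ independent edges with independent uniform left and right endpoints. Call the resulting multigraph $H$. Discard an edge if it shares an endpoint with another edge of its color, or if one of its endpoints has degree above $100L$ in $H$. The retained edges form the matchings $G_i$.

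**Part (a).** By Markov's inequality for the two degrees, a given edge is discarded with probability at most $2L/m+2/100\le0.04$. Two more applications show that a color fails to be full with probability at most $0.08$, and that (a) fails with probability at most $0.16$.

**Part (c).** It suffices to prove this for $H$. Call the $3m$ colors and vertices *elements*. An edge is *inside* a set $S$ of elements if its color and both endpoints belong to $S$.

*Claim.* With probability at least $0.98$, the following holds for all $p$ and all nonempty $S$, where $s=|S|$ and $r=3m/s$. One can delete at most $12s$ edges inside $S$ so that, in each color, the remaining edges inside $S$ have total weight at most $\tau=24L/(m\sqrt r)$.

To prove the claim, round the weights of the vertices in $S$ up to $q_u=\lceil sp_u\rceil/s$. They sum to at most $2$, so there are at most $\binom{3s}s\le8^s$ possible vectors $q$. There are at most $(er)^s$ sets $S$ of size $s$.

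Fix $S$ and $q$. Give an edge weight $q_u+q_v$ if it is inside $S$, and weight zero otherwise. The $L$ edges of a color have independent weights, with expected sum at most
$$\lambda=\frac{2Ls}{m^2}=\frac\tau{4\sqrt r}.$$
Let $D_i$ be the least number of deletions that brings the weight of color $i$ down to at most $\tau$.

If $D_i\ge k$, then weight more than $\tau$ remains after removing any $k-1$ or fewer edges. Consider the sum, over ordered $k$-tuples of distinct edges of color $i$, of the product of their weights. Summing one coordinate at a time shows that it is at least $\tau^k$. Its expectation is at most $\lambda^k$, so
$$\Pr[D_i\ge k]\le(4\sqrt r)^{-k}.$$
The $D_i$ are independent, and only the colors in $S$ contribute. If $\sum_iD_i\ge12s$, then $D_i\ge k_i$ for some nonnegative integers $k_i$ summing to $12s$. There are at most $2^{13s}$ such vectors. The claim therefore fails with probability at most
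$$\sum_{s=1}^{3m}(er)^s\,8^s\,2^{13s}(4\sqrt r)^{-12s}\le\sum_{s\ge1}(e/256)^s<0.02.$$

Now fix $p$, and let $S_0$ contain all elements. Given a nonempty $S_j$, let $F_j$ be the set of edges that the claim deletes. Let $S_{j+1}$ consist of the elements of $S_j$ that lie on more than $144$ edges of $F_j$. Each edge has three elements, so $|S_{j+1}|\le36|S_j|/144=|S_j|/4$, and the process ends.

For each edge, consider the last $j$ for which it is inside $S_j$. If the edge belongs to $F_j$, assign it to one of its elements in $S_j\setminus S_{j+1}$. Otherwise leave it unowned. An element receives edges at only one stage, and at most $144$ of them. At stage $j$ we have $r\ge4^j$, so the unowned weight of each color is at most $\sum_{j\ge0}24\cdot2^{-j}L/m=48L/m$.

**Part (b).** We first establish two properties of $H$.

*Edge counts.* With probability at least $0.99$, the following holds whenever $1\le a\le c\le\min\{m,La\}$. The number of edges between any $a$ vertices on one side and any $c$ vertices on the other is at most
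$$N=20\Big(\frac{Lac}m+c\ln\frac{eLa}c\Big).\tag{3}$$
To see this, put $t=La/c$ and $r=m/c$. The count is binomial with mean $\lambda=ct/r$, so it exceeds $N$ with probability at most $(e\lambda/N)^N$.

- If $r\le t^2$, this is at most $e^{-N}\le(et)^{-20c}\le(er)^{-10c}$.
- If $r>t^2$, then $e\lambda/N\le e/(20\sqrt r)\le(er)^{-1/2}$ and $N\ge20c$, which gives the same bound.

For each $c$ there are at most $2(er)^{2c}$ pairs of sets. The failure probability is thus at most $2\sum_{c\ge1}e^{-8c}<0.01$.

*Variance.* Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb R^m$ with at most $9^m$ points. For $x,y\in\mathcal N$, call an edge $uv$ *light* if $|x_uy_v|\le\sqrt L/m$, and *heavy* otherwise. Let $V$ be the sum of $x_u^2y_v^2$ over the light edges of $H$.

Then $m^2V/L$ is a sum of independent $[0,1]$-valued variables, and its mean is at most $m$. It exceeds $10m$ with probability at most $e^{(e-1)m-10m}\le e^{-8m}$. Hence $V\le10L/m$ for all $x,y\in\mathcal N$, with probability at least $0.99$.

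The four failure probabilities so far sum to less than $1$. Fix an $H$ with all four properties, and choose the signs independently and uniformly. Define
$$\Phi(x,y)=\sum_i\Big|\sum_{uv\in G_i}\xi_{iuv}x_uy_v\Big|.$$

*Light edges.* Fix $x,y\in\mathcal N$ and $z\in\{\pm1\}^m$. By Hoeffding's inequality, the sum of $z_i\xi_{iuv}x_uy_v$ over the retained light edges exceeds $12\sqrt L$ with probability at most $e^{-7.2m}$. There are at most $162^m$ triples $(x,y,z)$. So we can fix signs for which the light edges contribute at most $12\sqrt L$ to $\Phi$, throughout $\mathcal N\times\mathcal N$.

*Heavy edges.* Let $x_1^*\ge x_2^*\ge\cdots$ be the sorted values $|x_u|$. Let $U_j$ contain the left vertices with ranks in $[2^j,2^{j+1})$, and put $\alpha_j=2^{j/2}x^*_{2^j}$. Then $|U_j|\le2^j$ and $\sum_j\alpha_j^2\le2$. Define $W_k$ and $\beta_k$ from $y$ in the same way. An edge between $U_j$ and $W_k$ has
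$$|x_uy_v|\le\alpha_j\beta_k2^{-(j+k)/2}.$$
By symmetry it suffices to treat $h=k-j\ge0$. For each $h$ we have $\sum_j\alpha_j\beta_{j+h}\le2$.

If $2^h>L$, we use that at most $100L2^j$ retained edges meet $U_j$. These pairs $(j,k)$ contribute at most $200L\sum_{2^h>L}2^{-h/2}=O(\sqrt L)$.

If $2^h\le L$, then by (3) the pair contributes at most
$$20\alpha_j\beta_k\Big(\frac Lm2^{(j+k)/2}+2^{h/2}\ln\frac{eL}{2^h}\Big).$$
The second terms sum to $O(\sqrt L)$. If the pair contains a heavy edge, then $2^{(j+k)/2}<\alpha_j\beta_km/\sqrt L$. Its first term is then at most $20\sqrt L\,\alpha_j^2\beta_k^2$, and these terms sum to at most $80\sqrt L$.

*Conclusion.* We have shown that $\Phi=O(\sqrt L)$ on $\mathcal N\times\mathcal N$. Since $\Phi$ is a seminorm in each argument, its maximum $\Phi^*$ over pairs of unit vectors is at most twice its maximum over the net. For a unit vector $\psi=(x+\mathrm ix',\,y+\mathrm iy')$ with $x,x',y,y'$ real,
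$$\sum_i|\langle\psi|O_i|\psi\rangle|\le2\Phi(x,y)+2\Phi(x',y')\le\Phi^*.$$
Convexity extends this to mixed states. ∎

## 5 Shadow tomography algorithms

### 5.1 Two rounds for signed matchings

*Proof of the upper bounds in Theorem 2.* Lemma 4(a) gives non-adaptive error $O(\gamma\sqrt L)$, and outputting zero gives error at most $1$. It remains to achieve $O(\gamma+L/m)$.

We use one type of measurement. For a partition of the vertices into blocks, take the POVM with effects
$$2^{-|B|}zz^{\mathsf T},\qquad B\text{ a block},\quad z\in\{\pm1\}^B,$$
where $z$ is extended by zeros. For distinct $u,v\in B$,
$$\sum_{z\in\{\pm1\}^B}z_uz_v\,2^{-|B|}zz^{\mathsf T}=|u\rangle\langle v|+|v\rangle\langle u|.$$
Consequently, if a signed set of edges lies within the blocks, with at most $a$ edges per block, this POVM reads its adjacency matrix with range $2a$.

Let $k=\lceil C(m+\log(1/\delta))/\gamma^2\rceil$ for a large constant $C$, and let $n=290k$.

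**Round 1.** Measure $k$ copies in the standard basis. Let $\hat p$ be the empirical distribution of the reported outcomes, and let $p$ be the diagonal of $\rho$. By Hoeffding's inequality and a union bound over vertex sets, the true empirical distribution is within $\gamma$ of $p$ in $\ell_1$, with probability $1-\delta/2$. At most $290\gamma k$ outcomes change, so $\|\hat p-p\|_1\le581\gamma$.

**Round 2.** Apply Proposition 8(c) to $\hat p$, and split the owned edges into $289$ classes.

- One class contains the edges owned by colors. For it we use a single block, which contains at most $144$ of these edges per color.
- The edges owned by right vertices are split into $144$ classes, each with at most one edge per right vertex. Each class is a disjoint union of stars. We use the stars as blocks, and leftover vertices as singletons. A star has at most one edge per color, because each $G_i$ is a matching.
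- The edges owned by left vertices give $144$ more classes in the same way.

For each class, the corresponding POVM reads that class's part of every $O_i$ with range at most $288$. Apply each POVM to $k$ copies, and estimate $\operatorname{Tr}[O_i\rho]$ by the sum of the $289$ means. With probability $1-\delta/2$, sampling and corruption contribute error $O(\gamma)$ for all $i$.

The estimate omits the unowned edges of $G_i$. They are vertex-disjoint, so their contribution has absolute value at most
$$\sum_{uv\text{ unowned}}2|\rho_{uv}|\le\sum_{uv\text{ unowned}}(p_u+p_v)\le\frac{48L}m+\|\hat p-p\|_1.$$
The total error is $O(\gamma+L/m)$. ∎

### 5.2 Sandwiches that work for all states

Definition 6 controls every observable at one state. We now exchange this for control of an average observable at every state.

**Lemma 9.** Let $w>w^*$ and $b=w/\gamma$.

(a) Every state $\rho$ has a sandwich of range $b$ with $\operatorname{Tr}[\rho\Gamma_i]\le w$ and $\Gamma_i\preceq3b\mathbb I$ for all $i$. The spectrum of each $O_i$ lies in an interval of length $3b$.

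(b) For every distribution $\mu$ on $[M]$, there is a sandwich of range $b$ with $\sum_i\mu_i\Gamma_i\preceq w\mathbb I$ and $\Gamma_i\preceq3b\mathbb I$ for all $i$.

*Proof.* (a) Take the sandwich from Definition 6. An operator read with range $b$ has its spectrum in an interval of length $b$. Hence
$$(\operatorname{Tr}[\rho A_i^-]-b)\mathbb I\preceq A_i^-\preceq O_i\preceq A_i^+\preceq(\operatorname{Tr}[\rho A_i^+]+b)\mathbb I.$$
The two scalars differ by at most $2b+w\le3b$.

(b) Let $\mathcal G$ be the set of gap tuples of sandwiches of range $b$ that satisfy $\Gamma_i\preceq3b\mathbb I$ for all $i$.

This set is convex. To mix two sandwiches, choose one of their POVMs at random and include the choice in the outcome. For each operator, shift its two estimators into a common interval of length $b$. This changes the mixed operator by a multiple of $\mathbb I$, which a common shift undoes.

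Apply (a) with some $w'\in(w^*,w)$. The states form a compact convex set, so the minimax theorem gives
$$\inf_{\Gamma\in\mathcal G}\max_\rho\sum_i\mu_i\operatorname{Tr}[\rho\Gamma_i]=\max_\rho\inf_{\Gamma\in\mathcal G}\sum_i\mu_i\operatorname{Tr}[\rho\Gamma_i]\le w'<w.\qquad∎$$

### 5.3 Proof of Theorem 3

Lemma 7 is the lower bound. For the upper bound, fix $w>w^*$. We combine multiplicative weights [LW94] with a median of means.

**Algorithm.** Let $T=\lceil5000\ln(2M/\delta)\rceil$ and $k=\lceil3/\gamma^2\rceil$. Give every index weight $1$. In each round $t=1,\dots,T$:

1. Normalize the weights to a distribution $\mu^t$, and take its sandwich from Lemma 9(b).
2. Apply its POVM to $k$ copies, and compute the estimates $\hat a_{t,i}^\pm$ of $\operatorname{Tr}[\rho A_i^\pm]$.
3. *Flag* each $i$ with $\hat a_{t,i}^+-\hat a_{t,i}^->302w$, and double its weight.

For each $i$, output a median of $\hat a_{1,i}^-,\dots,\hat a_{T,i}^-$.

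**Analysis.** Call a round *attacked* if more than $100\gamma k$ of its outcomes change. At most $T/100$ rounds are attacked.

Let $Y_{t,i}$ indicate that one of the two means for $i$, computed on the true outcomes, deviates by more than $w$. Conditionally on the past, $\mathbb EY_{t,i}\le4e^{-6}<1/100$. By the Azuma–Hoeffding inequality, except with probability $(M+1)e^{-T/5000}\le\delta$,
$$\sum_tY_{t,i}\le T/50\ \text{ for all }i,\qquad\sum_t\sum_i\mu_i^tY_{t,i}\le T/50.$$
Assume these bounds. If round $t$ is not attacked and $Y_{t,i}=0$, both reported means are accurate within $101w$. In that case a flag implies $\operatorname{Tr}[\rho\Gamma_i]>100w$. By Lemma 9(b), the indices with this property have $\mu^t$-mass at most $1/100$.

Let $\phi_t$ be the $\mu^t$-mass of the flagged indices. It follows that
$$\sum_t\phi_t\le\frac T{100}+\frac T{50}+\frac T{100}=\frac T{25}.$$
The final total weight is $M\prod_t(1+\phi_t)\le Me^{T/25}$. So each index is flagged at most $\log_2(Me^{T/25})\le T/10$ times.

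For every $i$, more than half of the rounds are therefore not attacked, have $Y_{t,i}=0$, and do not flag $i$. In these rounds,
$$\hat a_{t,i}^--101w\le\operatorname{Tr}[O_i\rho]\le\hat a_{t,i}^++101w\le\hat a_{t,i}^-+403w.$$
The median is thus accurate within $403w$. Letting $w\downarrow w^*$ gives $\varepsilon_{\rm ad}\le403w^*$, and taking $w=2w^*$ gives the stated algorithm. If $w^*=0$, Lemma 9(a) shows that every $O_i$ is a multiple of $\mathbb I$, and no measurement is needed. ∎

## 6 The gap between adaptive and non-adaptive algorithms

*Proof of Theorem 1.* The ratio is well defined, since $\varepsilon_{\rm ad}\ge w^*/8>0$ for the lists considered.

**Upper bound.** Fix $w>w^*$ and $b=w/\gamma$. For a sandwich from Lemma 9, put $E_i=O_i-A_i^-$. Then $0\preceq E_i\preceq\Gamma_i\preceq3b\mathbb I$, so
$$E_i^2\preceq3bE_i\preceq3b\Gamma_i.$$
There are two useful choices of sandwich.

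- Lemma 9(a) with $\rho=\mathbb I/d$ gives $\|E_i\|_{\rm HS}^2\le3bwd=3b^2\gamma d$.
- Lemma 9(b) with uniform $\mu$ gives $\sum_iE_i^2\preceq3bwM\,\mathbb I=3b^2\gamma M\,\mathbb I$.

Use the first if $d\le M$, and the second otherwise. By Lemma 4, one POVM reads all $E_i$ with range $b'=6b\sqrt{3\gamma K}$.

Spend half of the copies on the $A_i^-$ and half on the $E_i$, and add the two means. This algorithm is non-adaptive, and at most a $2\gamma$-fraction of each half is corrupted. With $O(\gamma^{-2}\log(2M))$ copies, its error is at most
$$3\gamma(b+b')=O\big(w(1+\sqrt{\gamma K})\big).$$
Alternatively, by Lemma 9(a), outputting the midpoint of the spectral range of each $O_i$ has error at most $3w/(2\gamma)$. Letting $w\downarrow w^*\le8\varepsilon_{\rm ad}$ proves the upper bound.

**Lower bound.** The ratio is always at least $1$, which settles the case $\gamma K<400$. Otherwise apply Theorem 2 with
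$$m=\lfloor K/2\rfloor,\qquad L=\lfloor\gamma m/100\rfloor.$$
Then $L\ge1$, $L=\Theta(\gamma K)$ and $L/m\le\gamma$.

Pad the matrices with zeros to dimension $d$, and add zero observables until there are $M$. The non-adaptive lower bound persists, since it uses states on the original subspace. The two-round algorithm also persists: give each POVM one extra outcome for the added subspace, with estimator value zero. The vertex weights then sum to at most $1$, as Proposition 8(c) allows.

For this list, $\varepsilon_{\rm ad}=O(\gamma)$ and $\varepsilon_{\rm na}=\Omega(\min\{\gamma\sqrt{\gamma K},1\})$. Their ratio is $\Omega(\min\{\sqrt{\gamma K},1/\gamma\})$. ∎
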